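# Uniform Improvement of the Scale-Up Estimator of Vertex Degrees in a Sampled Network

Claude

*Autonomous unpublished manuscript*

## Abstract

When a network is observed through a random induced subgraph, the degree of a sampled node is usually estimated by scaling up its observed degree. Ganguly and Kolaczyk gave conditions under which this method of moments estimator (MME) can be improved. We construct an estimator whose risk is at most that of the MME for every finite graph and every sampling proportion. The improvement is strict exactly when the graph has a triangle whose vertices have three different closed neighborhoods. A shrinkage estimator that is never worse than the MME cannot gain on any other graph. A refinement of our estimator keeps the uniform guarantee and, on a broad class of large networks, matches the Bayes estimator that knows the degree distribution. Erdős–Rényi graphs serve as an illustration.

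## 1 Introduction

Many networks can only be observed in part, so their features must be inferred from a sample. Methods exist for global features such as the degree distribution [8, 21] and the number of connected components [14]. Often, however, the question concerns particular nodes: how many neighbors does each of the sampled nodes really have?

Ganguly and Kolaczyk [9] studied this question for *induced subgraph sampling*, in which each node is kept independently with probability $p$ and all edges between kept nodes are seen. Their benchmark is the MME, the observed degree divided by $p$. Their main multivariate result [9, Proposition 3.2] states that a certain shrinkage estimator does at least as well, when the risk is restricted to samples satisfying an eigenvector condition and a sparsity condition. Their results on Bayes estimators assume conditions on the prior or on the unknown degrees. Bayes estimators were later developed for edge sampling as well [1]. We know of no earlier result that gives domination over all graphs.

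For independent counts, such domination is classical. It was proved for Poisson means by Clevenson and Zidek [7] and Peng [18], and for binomial sizes by Johnson [13]. We use the method of difference inequalities developed in that literature [11, 12]. The results themselves do not apply to a sampled network, where degrees are dependent and the same random choices determine both the noise and the coordinates to be estimated. In fact, we show that the MME is admissible over disjoint unions of cliques, however many cliques there are.

In this paper we remove the conditions on the sample and on the parent graph, and we work with the unrestricted risk. We determine exactly where a shrinkage estimator can gain without losing elsewhere. We also determine which hereditary classes of graphs allow a gain on every member with an edge. Finally, we show that uniform domination is compatible with reducing the risk by a constant factor. Sampling is assumed to be free of edge errors throughout.

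## 2 Degree Estimation Methods

Let $G$ be a finite simple graph with $N$ vertices, $m$ edges and degrees $d_i^0$. Fix a known $p\in(0,1)$ and put $q=1-p$. The sampled set is $S$, its size is $n$, and $G^*=G[S]$ has degrees $d_i^*$. We write $\Gamma(i)$ for the neighborhood of $i$ and $\Gamma[i]=\Gamma(i)\cup\{i\}$.

An *estimator* $\hat{\mathbf d}$ assigns a real number to each vertex of each finite graph, in a way that respects isomorphisms. Like the frequentist estimators of [9], it may use $p$, but it uses neither $N$ nor the names of the vertices. Its risk is
$$\mathcal R(\hat{\mathbf d},G)=\mathbb E\sum_{i\in S}(\hat d_i-d_i^0)^2 .$$
The MME is $\hat{\mathbf d}_{\rm MME}=\mathbf d^*/p$, and its risk is $2qm$. Every estimator can be written as
$$\hat{\mathbf d}=\frac{\mathbf d^*-q\,h(G^*)}{p}.\tag{1}$$
We call it a *shrinkage estimator* if $h\ge0$ in every coordinate, as holds for the multivariate estimator of [9]. For a graph $H$, define
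$$Lh(H)=\sum_{i\in V(H)}\ \sum_{k\in\Gamma(i)}\bigl(h_i(H)-h_i(H-k)\bigr).$$
The following identity of Stein–Hudson type underlies our constructions.

**Lemma 2.1.** *For the estimator (1) and every graph $G$,*
$$\mathcal R(\hat{\mathbf d}_{\rm MME},G)-\mathcal R(\hat{\mathbf d},G)=\frac{q^2}{p^2}\,\mathbb E\bigl[\,2Lh(G^*)-\|h(G^*)\|^2\,\bigr].$$

### 2.1 Frequentist Risk Reduction

#### 2.1.1 Shrinkage Along Triangles

Call a triangle *separated* if its vertices have three different closed neighborhoods. Let $T$ be a triangle of the sampled graph. For nonempty $B\subseteq T$, let $n_B$ count the vertices outside $T$ whose set of neighbors in $T$ is exactly $B$, and put $\nu=\sum_B n_B$.

A *frame* of $T$ is an unordered pair $\{B,C\}$ of nonempty proper subsets of $T$ such that $n_B,n_C\ge1$ and $C\notin\{B,T\setminus B\}$. A triangle has at most 12 frames. Each nonempty proper subset fails to distinguish exactly one pair of vertices of $T$, and two subsets fail on the same pair exactly when they are equal or complementary. Hence $T$ has a frame if and only if it is separated.

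Given a frame, the points $(\mathbf 1_B(i),\mathbf 1_C(i))$, $i\in T$, are three distinct corners of the unit square. Put $\alpha_i=3$ for the corner adjacent to both others, and $\alpha_i=2$ for the remaining two. With harmonic numbers $\sigma_r=\sum_{l=1}^r1/l$, set
$$x=250+\sigma_{n_B},\qquad y=250+\sigma_{n_C},\qquad z=500+\sigma_\nu,\qquad w(\nu)=\binom{\nu+2}{2}^{-1}.$$
Let $U_i=x$ if $i\in B$ and $U_i=z-x$ otherwise. Let $V_i=y$ if $i\in C$ and $V_i=z-y$ otherwise. The *triangle estimator* $\hat{\mathbf d}_{\rm T}$ is (1) with
$$h_i=\frac1{216}\sum_{T\ni i}\ \sum_{\text{frames of }T}w(\nu)f_i,\qquad f_i=\frac{\alpha_iU_iV_i}{z^3}.\tag{2}$$
The use of harmonic numbers as coordinates comes from Peng [18]. Since $\nu+2\ge d_i^*$ for $i\in T$, the weights satisfy
$$\sum_{T\ni i}w(\nu)\le1.\tag{3}$$
In particular, $0\le h_i\le\min(1,d_i^*)$.

#### 2.1.2 Shrinkage Along Edges

A simpler rule is available when the clique number of $G$ is known to be at most $\omega$, where $\omega\ge2$. The *edge estimator* $\hat{\mathbf d}_\omega$ is (1) with
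$$h_i=\frac1{\omega-1}\sum_{k\in\Gamma(i)}\frac1{|\Gamma(i)\cup\Gamma(k)|},\tag{4}$$
where neighborhoods are taken in the sample. This is a local analogue of the Clevenson–Zidek correction [7].

### 2.2 Empirical Bayes Risk Reduction

For $0<u<1$, let
$$b(u)=\min_\varphi\sum_{i=1}^N\mathbb E\bigl(\varphi(\mathrm{Bin}(d_i^0,u))-d_i^0\bigr)^2 .$$
At $u=p$ the minimizer is the Bayes estimator $\hat{\mathbf d}_{\rm B}$ of [9], with the true degree distribution of $G$ as its prior. Its risk is $p\,b(p)$. It cannot be computed from the sample, and we use it as an oracle.

To imitate the oracle we hold out part of the sample. The idea is borrowed from the thinning of count data [6, 17] and from confidence sets based on sample splitting [19]. Give the sampled vertices independent uniform marks in $(0,1)$. For $j\ge1$, let $S_j$ consist of those with mark above $2^{-j}$, and put
$$p_j=p(1-2^{-j}),\qquad \pi_j=\frac{p-p_j}{1-p_j},\qquad \ell_j=j+13\log\frac{10(|S_j|+8)}{pq}.$$
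Partition $S_j$ into *groups* according to degree in $G[S_j]$. For a group $I$ with common degree $x_I$, let $a_{kI}$ be the fraction of $I$ adjacent to $k$. Define
$$\mu_I=x_I+\frac1{\pi_j}\sum_{k\in S\setminus S_j}a_{kI},\qquad \tau_I=\frac1{\pi_j}\Bigl[2\Bigl(\ell_j\sum_{k\in S\setminus S_j}a_{kI}^2\Bigr)^{1/2}+3\ell_j\Bigr].$$
Let $\mathcal C$ be the closed convex set of vectors in $\mathbb R^S$ whose average over $I$ lies within $\tau_I$ of $\mu_I$, for every group at every level $j$. Only finitely many levels matter, since the intervals merely widen once $S_j=S$.

If $\mathcal C$ is nonempty and lies within distance $n^2/p$ of $\hat{\mathbf d}_{\rm T}$, project $\hat{\mathbf d}_{\rm T}$ onto $\mathcal C$. Otherwise leave it unchanged. Averaging the result over the marks gives an estimator $\hat{\mathbf d}_{\rm P}$. Our final estimator is
$$\hat{\mathbf d}_{\rm EB}=\begin{cases}\hat{\mathbf d}_{\rm P}&\text{if $G^*$ has a separated triangle},\\ \hat{\mathbf d}_{\rm MME}&\text{otherwise.}\end{cases}$$

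## 3 Risk Analysis

We now compare these estimators with the MME. The proofs are given in the supplementary material.

### 3.1 Risk of the Frequentist Estimators

Our main result needs no assumption on the network.

**Proposition 3.1.** *For every $p\in(0,1)$ and every finite graph $G$,*
$$\mathcal R(\hat{\mathbf d}_{\rm T},G)\le\mathcal R(\hat{\mathbf d}_{\rm MME},G).$$
*The inequality is strict if and only if $G$ has a separated triangle, and the difference is then at least $10^{-7}p^3q^2N^{-4}$. In particular, the MME is inadmissible.*

For comparison, Proposition 3.2 of [9] concerns only samples with at most $n+1$ edges. Indeed, Parseval's identity and the eigenvector condition there give $\alpha_0^2\le1/n$, and the sparsity condition then forces $n/|E(G^*)|>1-1/n$.

The gain guaranteed above is small. We will use it in Section 3.2 to pay for the rare failures of a much larger correction. First we show that the exceptional graphs cannot be avoided by shrinkage.

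A *clique blow-up* of a graph $F$ replaces each vertex by a possibly empty clique, and each edge by all edges between the two cliques. By identifying vertices with equal closed neighborhoods, one sees that the graphs without a separated triangle are exactly the clique blow-ups of triangle-free graphs.

**Proposition 3.2.** *Suppose that $\mathcal R(\hat{\mathbf d},G)\le\mathcal R(\hat{\mathbf d}_{\rm MME},G)$ for all $G$ in a class $\mathscr G$. Then $\hat{\mathbf d}$ coincides with the MME on $\mathscr G$ in each of the following cases.*

*(a) $\mathscr G$ is the class of complete graphs, or the class of disjoint unions of complete graphs.*

*(b) $\mathscr G$ is the class of graphs without a separated triangle, and $\hat{\mathbf d}$ is a shrinkage estimator.*

Thus $\hat{\mathbf d}_{\rm T}$ gains on the largest possible set of graphs among shrinkage estimators that are never worse than the MME. For example, any shrinkage estimator that beats the MME on some tree must lose to it on another graph. The case of complete graphs in (a) amounts to the known admissibility of $X/p$ for a binomial size [10, 20].

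Gains on trees and other sparse graphs become possible once large cliques are excluded. A class is *hereditary* if it is closed under taking induced subgraphs.

**Proposition 3.3.** *If $G$ has an edge and has clique number at most $\omega$, then, with $h$ as in (4),*
$$\mathcal R(\hat{\mathbf d}_{\rm MME},G)-\mathcal R(\hat{\mathbf d}_\omega,G)\ge\frac{q^2}{p^2}\,\mathbb E\|h(G^*)\|^2>0.$$
*A hereditary class admits an estimator that strictly beats the MME on every member with an edge if and only if its clique numbers are bounded.*

This covers all bipartite graphs with $\omega=2$, all planar graphs with $\omega=4$, and every class of bounded degree.

### 3.2 Risk of the Empirical Bayes Estimator

Let $A$ be the adjacency matrix of $G$ and $\Delta$ its maximum degree. Let $\Lambda$ be the sum of the $\Delta+1$ largest eigenvalues of the common-neighbor matrix $A^2$.

**Proposition 3.4.** *(a) For every $p$ and $G$,*
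$$\mathcal R(\hat{\mathbf d}_{\rm EB},G)\le\mathcal R(\hat{\mathbf d}_{\rm MME},G),$$
*with strict inequality if and only if $G$ has a separated triangle. Also, $\mathcal R(\hat{\mathbf d}_{\rm P},G)\le\mathcal R(\hat{\mathbf d}_{\rm MME},G)+10^{-9}N^{-4}$.*

*(b) Fix $p$, and take any sequence of graphs with $N\to\infty$ and*
$$N\log^2N+\Lambda\log N=o(m).\tag{5}$$
*Then*
$$\mathcal R(\hat{\mathbf d}_{\rm P},G)\le\mathcal R(\hat{\mathbf d}_{\rm B},G)+o\bigl(\mathcal R(\hat{\mathbf d}_{\rm MME},G)\bigr).$$
*The same holds for $\hat{\mathbf d}_{\rm EB}$ if $G^*$ has a separated triangle with probability tending to one.*

No prior or estimate of the degree distribution has to be supplied. Since $\Lambda\le(\Delta+1)\Delta^2$, condition (5) holds whenever the average degree grows faster than $\log^2N$ and $\Delta^3\log N=o(m)$. For regular graphs the oracle has risk zero, so under the hypotheses of (b) the risk relative to the MME tends to zero.

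#### 3.2.1 Illustration: Erdős–Rényi Networks

Let $G$ be an Erdős–Rényi graph with edge probability $p_e$, and write $\bar{\mathcal R}$ for the risk averaged over $G$.

**Proposition 3.5.** *Fix $p$. If $Np_e/\log^2N\to\infty$ and $p_e\log N\to0$, then*
$$\bar{\mathcal R}(\hat{\mathbf d}_{\rm EB})\,/\,\bar{\mathcal R}(\hat{\mathbf d}_{\rm MME})\to p.$$
*No estimator has a smaller limiting ratio, even if it is given $N$ and $p_e$.*

At $p=0.1$, for instance, $\hat{\mathbf d}_{\rm EB}$ asymptotically removes nine tenths of the risk on these networks, while it is worse than the MME on no graph.

## 4 Discussion & Future Research

We have shown that the scale-up estimator can be improved uniformly over all networks, and that the improvement can reach the level of the Bayes oracle. For shrinkage estimators, separated triangles determine exactly where a gain is possible.

Several questions remain. First, we do not know whether an estimator that sometimes exceeds $d_i^*/p$ can gain on, say, a three-vertex path without losing elsewhere. Second, our constants are conservative, and we make no claim about numerical performance at moderate $N$. Finally, Proposition 3.2 and the necessity part of Proposition 3.3 rely on $N$ and the vertex names being unavailable. If $N$ is known, bare inadmissibility is trivial, since one can report $\mathbf d^*$ when $n=N$. Our upper bounds still apply in that setting, but sharper ones may be possible.

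## Supplementary Material: Proofs

### A.1 Proof of Lemma 2.1

Let $X_k=\mathbf 1(k\in S)$ and $e_i=p^{-1}\sum_{k\in\Gamma_G(i)}(X_k-p)$. The error of (1) at a sampled vertex is $e_i-(q/p)h_i$. The difference of the two losses is therefore
$$\frac{2q}{p}\sum_iX_ih_ie_i-\frac{q^2}{p^2}\|h\|^2.$$
For any function $\Phi$ of the sample, conditioning on the indicators other than $X_k$ gives
$$\mathbb E[(X_k-p)\Phi(S)]=q\,\mathbb E\bigl[X_k\bigl(\Phi(S)-\Phi(S\setminus\{k\})\bigr)\bigr].$$
Apply this with $\Phi=X_ih_i$ and sum over ordered adjacent pairs $(i,k)$. ∎

### A.2 Proof of Proposition 3.1

We show that for every graph $H$,
$$2Lh(H)-\|h(H)\|^2\ge\frac{W}{432},\qquad W=\sum_T\sum_{\text{frames of }T}\frac{w(\nu)}{z^2}.\tag{6}$$

**The quadratic term.** Fix a frame, and let $(u,v)=(U_i/z,V_i/z)\in[0,1]^2$ at the vertex with $\alpha_i=3$. At the other two vertices this pair is $(1-u,v)$ and $(u,1-v)$. Hence $\sum_if_i\le3/z$ and $\sum_if_i^2\le9/z^2$. By (3) and the Cauchy–Schwarz inequality,
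$$\|h\|^2\le\frac{12\cdot9}{216^2}\,W=\frac W{432}.\tag{7}$$

**Reduction to one frame.** Every frame in $H-k$ is also a frame in $H$, so $216\,Lh(H)$ is a sum of contributions from the frames in $H$. Fix one of them, and note that $\nu\ge2$. For $i\in T$, let $\nu_i=|\Gamma(i)\setminus T|$ and $\eta_i=1-\nu_i/\nu\ge0$.

Deleting a vertex of $T$ removes the frame. For $k\in\Gamma(i)\setminus T$, let $f_i^{(k)}\ge0$ be the formula for $f_i$ evaluated at the counts in $H-k$, with $\sigma_0=0$. The term of the frame in $216\,h_i(H-k)$ is either $w(\nu-1)f_i^{(k)}$ or zero. Moreover,
$$(\nu_i+2)\frac{w(\nu)}{w(\nu-1)}-\nu_i=\frac{2(\nu-\nu_i)}{\nu+2}\ge\eta_i .$$
The contribution of the frame is therefore at least $w(\nu-1)Q$, where
$$Q=\sum_{i\in T}\Bigl[\eta_if_i+\sum_{k\in\Gamma(i)\setminus T}\bigl(f_i-f_i^{(k)}\bigr)\Bigr].$$

**First-order terms.** Regard $f_i$ as a function of $(x,y,z)$. Deleting $k$ subtracts a vector $\xi_k$ from this point. Its last coordinate is $1/\nu$. Its first is $1/n_B$ if $k$ is counted by $n_B$, and zero otherwise, and its second is defined likewise from $C$. Thus
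$$\sum_{k\in\Gamma(i)\setminus T}\xi_k=\bigl(\mathbf 1_B(i),\mathbf 1_C(i),1\bigr)-(0,0,\eta_i).$$
In the direction $(\mathbf 1_B(i),\mathbf 1_C(i),1)$, each of $U_i,V_i,z$ has derivative one. So $f_i$ has derivative $\alpha_i[(U_i+V_i)z^{-3}-3U_iV_iz^{-4}]$ in that direction. The sum of these three derivatives is
$$\frac{4-3u-3v+3uv}{z^2}=\frac{1+3(1-u)(1-v)}{z^2}\ge\frac1{z^2}.$$
Since $U_i,V_i\ge250$, we also have $\partial_zf_i\le f_i(1/U_i+1/V_i)\le f_i$, so $\eta_i(f_i-\partial_zf_i)\ge0$. Replacing each $f_i-f_i^{(k)}$ in $Q$ by $\nabla f_i\cdot\xi_k$ thus gives at least $z^{-2}$.

**The remainder.** On the segment from $(x,y,z)$ to $(x,y,z)-\xi_k$, the third coordinate is at least $z-\frac12$, and $U_i,V_i$ lie between zero and that coordinate. All three have slope at most $\|\xi_k\|_\infty$ in absolute value. By the product rule, the second derivative of $f_i$ along the segment is bounded in absolute value by
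$$(2+12+12)\,\alpha_i\|\xi_k\|_\infty^2\,(z-\tfrac12)^{-3}.$$
Also $\sum_k\|\xi_k\|_\infty^2\le1/n_B+1/n_C+1/\nu\le5/2$, and $\sum_i\alpha_i=7$. Since $z\ge500$, Taylor's theorem gives
$$Q\ge\frac1{z^2}-\frac{13\cdot7\cdot5/2}{(z-\frac12)^3}\ge\frac1{2z^2}.$$
As $w(\nu-1)\ge w(\nu)$, we obtain $2Lh\ge W/216$. Together with (7), this proves (6), and Lemma 2.1 gives the risk inequality.

**Strictness.** If $G$ has no separated triangle, neither does any induced subgraph, and the two estimators agree. Otherwise, choose a separated triangle and two vertices realizing one of its frames. All five are sampled with probability $p^5$. In that event the frame has $w(\nu)\ge2/N^2$ and $z\le500+N\le101N$. By (6), the gain is at least $p^3q^2/(216\cdot101^2N^4)\ge10^{-7}p^3q^2N^{-4}$. ∎

### A.3 Proof of Proposition 3.2

We use a cutoff argument in the tradition of Blyth [2] and Brown [4]. The induction in (a) is in the spirit of stepwise Bayes arguments [5].

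**A differential inequality.** For $H\in\mathscr G$ with $n$ vertices, take $G=H$ and consider the event that every vertex is sampled. This gives $p^n\|\hat{\mathbf d}(H)-\mathbf d^0\|^2\le n^2$. So $\|h(H)\|$ grows at most exponentially in $n$, and all Poisson series below converge absolutely and can be differentiated term by term.

Let $F$ be a graph on $\{1,\dots,r\}$ whose clique blow-ups lie in $\mathscr G$. Let $G$ be its blow-up with independent Poisson$(\lambda_j/p)$ class sizes. Then $G^*$ is its blow-up with independent sizes $Y_j\sim$ Poisson$(\lambda_j)$.

By symmetry, $h$ is constant on each class. Let $a_j(Y)$ be its value on class $j$ when the sizes are $Y+\mathbf e_j$, and put $\psi_j=\mathbb Ea_j(Y)$. The identity $\mathbb E[Y_l\Phi(Y-\mathbf e_l)]=\lambda_l\mathbb E\Phi(Y)$ gives
$$\mathbb E\|h\|^2=\sum_j\lambda_j\mathbb Ea_j^2,\qquad \mathbb ELh=\sum_j\lambda_j\sum_{l\in\Gamma_F[j]}\lambda_l\frac{\partial\psi_j}{\partial\lambda_l}.$$
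Substitute $\lambda_l=\exp\sum_{j\in\Gamma_F[l]}t_j$ with $t\in\mathbb R^r$. The inner sum becomes $\partial_j\psi_j$, where $\partial_j=\partial/\partial t_j$. Put
$$s_j=\sum_{l\notin\Gamma_F[j]}t_l,\qquad c_j=e^{-s_j}=\lambda_je^{-(t_1+\dots+t_r)}.$$
Note that $c_j$ does not depend on $t_j$. Averaging Lemma 2.1 over $G$ and using the hypothesis, we get
$$\sum_jc_j\,\mathbb Ea_j^2\le2\sum_j\partial_j(c_j\psi_j).\tag{8}$$
For a cutoff function $u(t)$, write $J(u)=\int u^2\sum_jc_j\mathbb Ea_j^2\,dt$.

**Part (b).** Let $F$ be triangle-free. By adding isolated vertices we may assume $r\ge3$. We integrate over $[0,\infty)^r$, with $u\ge0$ Lipschitz and of bounded support. Multiply (8) by $u^2$ and integrate by parts. The boundary terms are nonpositive because $\psi_j\ge0$, so $J(u)\le-4\int u\sum_jc_j\psi_j\partial_ju$. By Cauchy–Schwarz and $\psi_j^2\le\mathbb Ea_j^2$,
$$J(u)\le16\int\sum_jc_j(\partial_ju)^2\,dt.\tag{9}$$
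Define
$$\rho(t)=1+\sum_jt_j+\sum_{j<l,\ jl\notin E(F)}\max(t_j,t_l)\min(t_j,t_l)^r .$$
Almost everywhere $0\le\partial_j\rho\le1+rs_j^r$. Hence $c_j(\partial_j\rho)^2$ is bounded by a constant depending only on $r$.

Suppose that $\rho(t)\le M$, and let $x_1\ge x_2\ge x_3$ be the three largest coordinates of $t$. Two of the corresponding vertices are nonadjacent, so $x_2x_3^r\le M$. Therefore
$$\mathrm{Vol}\{\rho\le M\}\le r^2\int_0^M\!\!\int_0^M(M/x_2)^{(r-2)/r}\,dx_2\,dx_1=\frac{r^3M^2}2 .$$
It follows that $\int_{\rho\le M}\rho^{-2}\,dt=O(\log M)$.

Now take $u_M=(1-\log\rho/\log M)_+$. By (9), $J(u_M)=O(1/\log M)$. Since $u_M\uparrow1$, we have $\mathbb Ea_j^2=0$ for almost every $t$ in the orthant. Every vector of sizes has positive probability, so $h$ vanishes on all blow-ups of $F$.

**Part (a).** For disjoint unions of cliques, we use induction on the number $r$ of components with at least two vertices. When $r=0$ the MME has risk zero, so $h=0$.

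For the inductive step, let $F$ be edgeless on $r$ vertices, so that $\lambda_j=e^{t_j}$. Add an independent Poisson$(1/p)$ number of isolated vertices to $G$, and include their sampled number in all expectations. These vertices add no terms to $Lh$ and only nonnegative terms to $\|h\|^2$, so (8) still holds.

By induction, $a_j(Y)=0$ unless $Y_j\ge1$ and $Y_l\ge2$ for all $l\ne j$. Hence
$$\psi_j^2\le\mathbb Ea_j^2\prod_{l\ne j}\min(1,\lambda_l^2).$$
For the same reason, $c_j\psi_j$, $c_j\partial_j\psi_j$ and $c_j\mathbb Ea_j^2$ are $O(\lambda_1\cdots\lambda_r)$ for bounded $\lambda$. We may therefore integrate by parts over all of $\mathbb R^r$, with no boundary terms at $-\infty$. Take $u_M=\prod_l\min\{1,(1-t_l/M)_+\}$. The argument for (9), with the improved bound on $\psi_j^2$, gives
$$J(u_M)\le16\sum_j\int(\partial_ju_M)^2\prod_{l\ne j}e^{-|t_l|}\,dt\le\frac{16r\,2^{r-1}}M .$$
Letting $M\to\infty$ shows that every $a_j$ vanishes. Then $Lh=0$, so $\mathbb E\|h\|^2\le0$, and $h$ vanishes on the added vertices as well.

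For the class of complete graphs, use the same argument with $r=1$ and no added vertices. ∎

### A.4 Proof of Proposition 3.3

We use the Motzkin–Straus theorem [16]. For nonnegative weights $v_k$ on a graph with clique number at most $\kappa$, it states that the sum of $v_kv_l$ over ordered nonadjacent pairs, including those with $k=l$, is at least $(\sum_kv_k)^2/\kappa$.

Work in a sampled graph $H$. Put $u_{ik}=|\Gamma(i)\cup\Gamma(k)|$ and $g=(\omega-1)h$. Deleting $k$ removes the term $1/u_{ik}$ from $g_i$, and deleting any other neighbor of $i$ lowers $u_{ik}$ by one. This term therefore contributes
$$\frac{|\Gamma(i)|}{u_{ik}}-\frac{|\Gamma(i)|-1}{u_{ik}-1}=\frac{|\Gamma(k)\setminus\Gamma(i)|}{u_{ik}(u_{ik}-1)}$$
to $Lg$. Summing, and exchanging the roles of $i$ and $k$, we obtain
$$Lg\ge\sum_i\sum_{\substack{k,l\in\Gamma(i)\\ kl\notin E(H)}}\frac1{u_{ik}^2}\ge\sum_i\sum_{\substack{k,l\in\Gamma(i)\\ kl\notin E(H)}}\frac1{u_{ik}u_{il}}\ge\frac{\|g\|^2}{\omega-1}.$$
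The last step holds because each neighborhood has clique number at most $\omega-1$. Thus $Lh\ge\|h\|^2$, and Lemma 2.1 gives the risk bound.

Conversely, a hereditary class with unbounded clique numbers contains all complete graphs, and Proposition 3.2(a) applies. ∎

### A.5 Proof of Proposition 3.4

Write $\mathbf y=\hat{\mathbf d}_{\rm T}$, and restrict $\mathbf d^0$ to $S$. By Jensen's inequality, it suffices to prove the upper bounds before averaging over the marks. Let $\boldsymbol\theta$ be the unaveraged version of $\hat{\mathbf d}_{\rm P}$.

**Coverage.** Given $S_j$, each vertex outside $S_j$ belongs to $S$ independently with probability $\pi_j$. The average of $\mathbf d^0$ over a group $I$ is $x_I+\sum_{k\notin S_j}a_{kI}$. Put
$$v=\pi_j\sum_{k\notin S_j}a_{kI}^2,\qquad \hat v=\sum_{k\in S\setminus S_j}a_{kI}^2.$$
By Bernstein's inequality and the lower Chernoff bound [3], with conditional probability at least $1-3e^{-\ell_j}$ we have both
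$$\Bigl|\sum_{k\notin S_j}(X_k-\pi_j)a_{kI}\Bigr|\le\sqrt{2v\ell_j}+\ell_j\qquad\text{and}\qquad \hat v\ge v-\sqrt{2v\ell_j}\ge\frac v2-\ell_j .$$
Together these bound the absolute value by $2\sqrt{\hat v\ell_j}+3\ell_j=\pi_j\tau_I$, which is the constraint for $I$.

For $Z\sim\mathrm{Bin}(N,u)$, direct summation gives $\mathbb E[(Z+1)\cdots(Z+8)]^{-1}\le(uN)^{-8}$. There are at most $|S_j|$ groups at level $j$, and $p_j\ge p/2$. Hence
$$\mathbb P(\mathbf d^0\notin\mathcal C)\le3\Bigl(\frac{pq}{10}\Bigr)^{13}\sum_{j\ge1}e^{-j}\,\mathbb E(|S_j|+8)^{-8}\le10^{-10}p^5q^2N^{-8}.\tag{10}$$

**Part (a).** If $\mathbf d^0\in\mathcal C$, the basic property of projection onto a convex set gives
$$\|\boldsymbol\theta-\mathbf d^0\|^2\le\|\mathbf y-\mathbf d^0\|^2-\|\boldsymbol\theta-\mathbf y\|^2.\tag{11}$$
In every case $\|\boldsymbol\theta-\mathbf y\|\le N^2/p$ and $\|\mathbf y-\mathbf d^0\|\le N^{3/2}/p$, so the loss increases by at most $3N^4/p^2$. On samples without a separated triangle, $\hat{\mathbf d}_{\rm EB}=\mathbf y$. By (10), both $\hat{\mathbf d}_{\rm P}$ and $\hat{\mathbf d}_{\rm EB}$ therefore have risk at most
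$$\mathcal R(\hat{\mathbf d}_{\rm T},G)+10^{-9}p^3q^2N^{-4}.$$
If $G$ has a separated triangle, the last term is smaller than the gain in Proposition 3.1. If it has none, $\hat{\mathbf d}_{\rm EB}$ always equals the MME. This proves (a).

From now on, implied constants may depend on $p$.

**Continuity of the oracle risk.** We claim that for each $\varepsilon>0$ and all $u<p$ sufficiently close to $p$,
$$b(u)\le b(p)+\varepsilon m+C(p,u,\varepsilon)N\quad\text{for every graph.}\tag{12}$$
Let $\varphi$ attain $b(p)$. For $M\ge1$, let $\varphi_M(x)$ be $\varphi(x)$ clipped to the interval $x/p\pm M\sqrt{x+1}$.

Let $X\sim\mathrm{Bin}(d,p)$ with $d\ge M^2$. If the interval at $X$ contains $d$, clipping does not increase the error. The opposite event has probability $O(M^{-2})$ by Chebyshev's inequality, and on it the clipped error is at most $2|X/p-d|$. Since $\mathbb E(X/p-d)^4=O(d^2)$, clipping adds at most $O(d/M)$ to the mean squared error.

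Now let $Y\sim\mathrm{Bin}(d,u)$ with $p/2\le u<p$. Let $U$ be an independent uniform variable on $(0,1)$, and put $X'=\lfloor p(Y+U)/u\rfloor$. By the local limit theorem and Scheffé's lemma, as $d\to\infty$,
$$\frac{X+U-pd}{\sqrt d}\to\mathcal N(0,pq),\qquad \frac{p(Y+U)/u-pd}{\sqrt d}\to\mathcal N\Bigl(0,\frac{p^2(1-u)}u\Bigr)$$
in total variation. Let $\kappa(u)>0$ be the total variation distance between the two limits. It tends to zero as $u\uparrow p$.

For $d$ above a threshold depending only on $p,u,M$, we can thus couple $X$ and $X'$ so that they differ with probability at most $2\kappa(u)$. Clipping ensures that $\mathbb E(\varphi_M(X')-d)^4=O(M^4d^2)$. By Cauchy–Schwarz,
$$\mathbb E(\varphi_M(X')-d)^2\le\mathbb E(\varphi(X)-d)^2+O\bigl(d/M+M^2d\sqrt{\kappa(u)}\bigr).$$
For degrees below the threshold, the left side is bounded by a constant depending only on $p,u,M$. Average the rule over $U$ and sum over the vertices. Choosing first $M$ large and then $u$ close to $p$ proves (12).

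**Part (b).** Fix $j$. Let $\Pi$ be the orthogonal projection of $\mathbb R^S$ onto the span of the indicators of the groups at level $j$. There are at most $\Delta+1$ such groups, and the vectors $\mathbf 1_I/\sqrt{|I|}$ are orthonormal. Ky Fan's maximum principle gives
$$\sum_I|I|\sum_ka_{kI}^2=\sum_I\frac{\|A\mathbf 1_I\|^2}{|I|}\le\Lambda .$$
Hence, uniformly over samples and marks,
$$\tau^2:=\sum_I|I|\tau_I^2\le\pi_j^{-2}\bigl(8\ell_j\Lambda+18\ell_j^2N\bigr)=o(m).$$

Suppose that $\mathbf d^0\in\mathcal C$ and $n\ge N^{3/4}$. Then $\|\mathbf y-\mathbf d^0\|\le n^2/p$, so the projection is carried out. Both $\boldsymbol\theta$ and $\mathbf d^0$ lie in $\mathcal C$, so $\|\Pi(\boldsymbol\theta-\mathbf d^0)\|\le2\tau$. Consequently $\|\boldsymbol\theta-\mathbf y\|\ge(\|\Pi(\mathbf y-\mathbf d^0)\|-2\tau)_+$, and (11) yields
$$\|\boldsymbol\theta-\mathbf d^0\|^2\le\|(\mathrm{Id}-\Pi)(\mathbf y-\mathbf d^0)\|^2+4\tau\|\mathbf y-\mathbf d^0\|.$$
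The excluded event has probability $O(N^{-8})$, and the loss is always $O(N^4)$. Also $\mathbb E\|\mathbf y-\mathbf d^0\|^2\le2qm$. Thus
$$\mathcal R(\hat{\mathbf d}_{\rm P},G)\le\mathbb E\|(\mathrm{Id}-\Pi)(\mathbf y-\mathbf d^0)\|^2+o(m).\tag{13}$$

For $i\in S$, put $y_i'=|\Gamma(i)\cap S_j|/p_j$. Then
$$\mathbb E\|\hat{\mathbf d}_{\rm MME}-\mathbf y'\|^2=2mp\Bigl(\frac1{p_j}-\frac1p\Bigr)=O(2^{-j}m),\qquad \|\mathbf y-\hat{\mathbf d}_{\rm MME}\|^2\le\frac N{p^2}=o(m).$$
Since $\mathbf y'$ is constant on each group,
$$\|(\mathrm{Id}-\Pi)(\mathbf y'-\mathbf d^0)\|^2=\min_\varphi\sum_{i\in S_j}\bigl(\varphi(p_jy_i')-d_i^0\bigr)^2+\sum_{i\in S\setminus S_j}(y_i'-d_i^0)^2 .$$
Its expectation is at most $p\,b(p_j)+O(2^{-j}m)$, and $b(p_j)=O(m)$. The triangle inequality in $L^2$ now turns (13) into
$$\mathcal R(\hat{\mathbf d}_{\rm P},G)\le p\,b(p_j)+O(2^{-j/2}m)+o(m),$$
where the constant in the $O$ term does not depend on $j$. Apply (12) and $N=o(m)$, and let first $N$ and then $j$ tend to infinity. This proves the claim for $\hat{\mathbf d}_{\rm P}$.

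Finally, by Minkowski's inequality the loss of the MME has $L^2$ norm at most $\sum_i(\mathbb Ee_i^4)^{1/2}=O(m)$. Reverting to the MME on an event of probability $o(1)$ therefore adds only $o(m)$ to the risk. This proves the claim for $\hat{\mathbf d}_{\rm EB}$. ∎

### A.6 Proof of Proposition 3.5

Put $\lambda=(N-1)p_e$, so that $\bar{\mathcal R}(\hat{\mathbf d}_{\rm MME})=qN\lambda$. Given the sample, the number of unseen neighbors of each sampled vertex is $\mathrm{Bin}(N-n,p_e)$. Every estimator therefore has averaged risk at least
$$\mathbb E[n(N-n)]\,p_e(1-p_e)=pqN\lambda(1-p_e).$$

For the upper bound, note that the rule $d_i^*+q\lambda$ of [9] has averaged risk $pqN\lambda(1-qp_e)$. Hence $\bar{\mathcal R}(\hat{\mathbf d}_{\rm B})\le pqN\lambda$.

With probability tending to one, $m\sim N\lambda/2$ and $\Delta=O(\lambda)$. With probability tending to one we also have $\|A-\mathbb EA\|=O(\sqrt\lambda)$, a bound that holds whenever $\lambda\ge\log N$ [15, Theorem 5.2]. All but one eigenvalue of $A$ are then $O(\sqrt\lambda)$. Thus $\Lambda=O(\lambda^2)$, and (5) holds.

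Given $n$, the sample is itself an Erdős–Rényi graph. For $n\ge pN/2$, it contains a triangle with probability tending to one, because $np_e\to\infty$. The expected number of pairs with equal closed neighborhoods is at most $n^2(1-2p_e(1-p_e))^{n-2}\to0$. So the sample has a separated triangle with probability tending to one.

By Markov's inequality, the hypotheses of Proposition 3.4(b) hold uniformly on sets of graphs whose probability tends to one. Outside these sets the risk is at most $2qm$, by Proposition 3.4(a). This contributes $o(N\lambda)$, because $\mathbb Em^2=O(N^2\lambda^2)$. Hence $\bar{\mathcal R}(\hat{\mathbf d}_{\rm EB})\le(p+o(1))\,qN\lambda$. ∎
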